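# Learning the Kernel from Unlabeled Data: The Minimax Regret of Linear and Multi-View Regression for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised linear regression, the learner knows the input distribution, sees $n$ labeled examples, and must compete with the best linear predictor. We determine the minimax regret of this problem separately for every input distribution, in any dimension, assuming only that $\mathbb E[y^2|x]\le1$. It lies between $d_n/(3\pi n)$ and $d_n/n$, where $d_n$ is the value of a convex program over kernels that involves no labels. The upper bound comes from a shrinkage estimator in the eigenbasis of the learned kernel. The lower bound holds for all learners.

Under the multi-view assumption of Kakade and Foster, that each view is within $\epsilon$ of sufficient, the program acquires one linear constraint per view. For two views it then determines the minimax regret to within a factor $O(\log(1/\epsilon))$, again for every input distribution. This factor is optimal in two senses: every estimator that is linear in the labels can lose it, and approximating the minimax regret more closely is NP-hard. We also show that knowing the covariance matrix, which is all that canonical correlation analysis uses, can be worse than knowing the input distribution by a factor of order $n$.

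## 1 Introduction

A regression algorithm in high dimensions needs a norm, or equivalently a kernel, and this is usually chosen in advance. One hope for semi-supervised learning is that unlabeled data can make the choice instead.

Kakade and Foster [2007] gave a setting in which it can. The input has two views, and the best linear predictor from either view is within $\epsilon$ of the best linear predictor from both. Nothing is assumed about the dimension, the tails of the input, the norm of the predictor, or the linearity of $\mathbb E[y|x]$. Their estimator shrinks coordinates in the basis given by canonical correlation analysis (CCA). Its regret against the best linear predictor is at most $5\epsilon+\sum_i\lambda_i^2/n$, where the $\lambda_i$ are the canonical correlations. They call $\sum_i\lambda_i^2$ the intrinsic dimensionality, and they point to learning the kernel as an important open question.

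Their theorem shows that one learned kernel is good. It leaves open what the best use of the unlabeled data is. For a given input distribution, how small can the regret be? Is it always attained by a kernel method, and can the kernel be found without labels? This paper answers these questions, with and without the multi-view assumption.

The kernel is simple to describe. Let $P$ be the orthogonal projection onto the linear predictors. Among the positive semidefinite kernels whose diagonal is at most $n/2$, take the one nearest to $P$ in Hilbert–Schmidt norm. Then shrink each empirical coefficient by the corresponding eigenvalue of this kernel. Our first result is that, for every input distribution, no learner has a worst-case regret smaller than this one by more than a factor $3\pi$.

To our knowledge, no such characterization was known. Earlier results for misspecified linear regression are optimal over a class of input distributions, and those that are optimal for each input distribution assume a correctly specified linear model. The difficulty is that regret is not an estimation error. A learner may output a nonlinear function and offset its errors in the linear part of the target by predicting the rest. A lower bound must show that the rest is unpredictable too.

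Our second result treats $k$ views. Each view adds one constraint on the kernel, and the same estimator is then minimax to within a factor $O(\log(2k/\epsilon))$. The factor does not depend on $n$, the dimension, or the input distribution. The CCA bound reappears as an upper estimate for the value of the program.

Our third result is that the logarithm cannot be removed. With two views, every method that is linear in the labels can be suboptimal by a factor $\Omega(\log(1/\epsilon))$. Moreover, unless P = NP, no efficiently computable notion of intrinsic dimensionality is more accurate than ours by more than a constant factor.

Section 2 describes the setting and defines the program. Section 3 states these three results and proves the first two. The Discussion considers what the unlabeled data must reveal, finite unlabeled samples, high probability bounds, and earlier work. The remaining proofs are in the Appendix.

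## 2 Preliminaries

We model unlimited unlabeled data by letting the learner know the input distribution $D$. This is exact in the transductive setting, where $D$ is uniform on a known finite set. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Regression with One or More Views

Let $D$ be a distribution on a set $X$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(D)$. The input has $k\ge1$ views. Let $V^{(\nu)}$ be the closed subspace spanned by the square integrable linear functions of view $\nu$, and let $V$ be the closed span of all of these. Our results hold for arbitrary closed subspaces, of finite or infinite dimension.

Let $P^{(\nu)}$ and $P$ be the orthogonal projections onto $V^{(\nu)}$ and $V$. Then $Q^{(\nu)}=P-P^{(\nu)}$ is also an orthogonal projection, and $Q^{(\nu)}\preceq P$.

A *label distribution* is a conditional law of $y\in\mathbb R$ given $x$ with $\mathbb E[y^2|x]\le1$. Its mean $\mu(x)=\mathbb E[y|x]$ takes values in $[-1,1]$. With $\mathrm{loss}(g)=\mathbb E(g(x)-y)^2$, the best linear predictors are $f=P\mu$ and $f^{(\nu)}=P^{(\nu)}\mu$. For every $g\in L_2(D)$,

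$$\mathrm{regret}(g)=\mathrm{loss}(g)-\mathrm{loss}(f)=\|P\mu\|^2-2\langle g,\mu\rangle+\|g\|^2. \tag{1}$$

The following assumption is that of Kakade and Foster [2007]. We take $0<\epsilon\le1$.

**Assumption 1** *(Multi-View Assumption) For every view $\nu$,*

$$\mathrm{loss}(f^{(\nu)})-\mathrm{loss}(f)=\|Q^{(\nu)}\mu\|^2\le\epsilon .$$

A *learner* is any possibly randomized rule that maps a sample $T=\{(x_j,y_j)\}_{j=1}^n$ of independent examples to a function $\widehat g\in L_2(D)$. It knows $D$, the subspaces and $\epsilon$, and it sees all views. The *minimax regret* is

$$R_n(\epsilon)=\inf_{\text{learners}}\ \sup\ \mathbb E_T[\mathrm{regret}(\widehat g)],$$

where the supremum is over label distributions satisfying Assumption 1. The input distribution is held fixed. At $\epsilon=1$ the assumption is vacuous, so $R_n=R_n(1)$ is the minimax regret of ordinary linear regression.

We use two elementary facts. Every learner has nonnegative worst-case regret, as the case $\mu=0$ shows. Also, clipping $\widehat g$ to $[-1,1]$ never increases its regret, and a clipped predictor has regret at most $4$ under every label distribution.

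### 2.2 Kernels and the Intrinsic Dimensionality

A *kernel* is a function $L(x,x')=\sum_i u_i(x)u_i(x')$ given by finitely many bounded measurable functions $u_i$. It acts on $L_2(D)$ by $Lg=\sum_i\langle u_i,g\rangle u_i$. For a bounded operator $A$ and independent $x,x'\sim D$,

$$\mathrm{tr}(AL)=\sum_i\langle u_i,Au_i\rangle,\qquad \mathrm{tr}(L)=\mathbb E[L(x,x)],\qquad \mathrm{tr}(L^2)=\mathbb E[L(x,x')^2].$$

**Definition 1.** *A kernel $L$ is* feasible *if*

$$L(x,x)\le \frac n2\ \text{ for all }x,\qquad \mathrm{tr}(Q^{(\nu)}L)\le\frac{n\epsilon}2\ \text{ for all }\nu .$$

*The* intrinsic dimensionality *is*

$$d_n(\epsilon)=\sup_{L\text{ feasible}}J(L),\qquad\text{where }\ J(L)=2\,\mathrm{tr}(PL)-\mathrm{tr}(L^2). \tag{2}$$

We write $d_n=d_n(1)$. In that case the second constraint follows from the first.

The feasible set is convex and $J$ is concave. When $X$ is finite, (2) is a quadratic program over positive semidefinite $|X|\times|X|$ matrices, and it can be solved to any prescribed accuracy in polynomial time.

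*Remark 1.* (Two Examples) If $V$ has dimension $d$, then $J(L)=d-\mathrm{tr}((P-L)^2)$, so (2) asks for the feasible kernel nearest to $P$. In particular $d_n\le d$, with equality if the leverage $P(x,x)$ never exceeds $n/2$.

If instead $V=L_2(D)$ and $X$ is countable, it suffices to consider diagonal kernels. This gives $d_n=\sum_x(2a_x-a_x^2)$ with $a_x=\min\{1,nD(x)/2\}$, which is of the order of the expected number of distinct inputs in the sample.

*Remark 2.* (Recovering the CCA Bound) Suppose there are two views, with canonical coordinates $x_i^{(1)},x_i^{(2)}$ and correlations $\lambda_i$. The operator $A=P^{(1)}+P^{(2)}-P$ multiplies $x_i^{(1)}\pm x_i^{(2)}$ by $\pm\lambda_i$ and vanishes on the orthogonal complement of these functions. Its positive part therefore has $\mathrm{tr}(A_+^2)=\sum_i\lambda_i^2$. Since $P=A+Q^{(1)}+Q^{(2)}$, every feasible $L$ satisfies

$$J(L)\le 2\,\mathrm{tr}(A_+L)-\mathrm{tr}(L^2)+2n\epsilon\le\sum_i\lambda_i^2+2n\epsilon .$$

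Thus $d_n(\epsilon)/n\le2\epsilon+\sum_i\lambda_i^2/n$.

## 3 Learning

### 3.1 A Shrinkage Estimator (with a Learned Kernel)

By rotating the functions $u_i$ and discarding those of norm zero, we can write any kernel as

$$L(x,x')=\sum_i\gamma_i\phi_i(x)\phi_i(x'),$$

with $\gamma_i>0$ and orthonormal $\phi_i$. Then $J(L)=\sum_i(2\gamma_i\|P\phi_i\|^2-\gamma_i^2)$. Replacing each $\gamma_i$ by $\min\{\gamma_i,1\}$ preserves feasibility and does not decrease $J$.

For $0\le\eta\le1$, call $L$ *$\eta$-optimal* if it is feasible, all $\gamma_i\le1$, and $J(L)\ge d_n(\epsilon)-\eta^2$. Such a kernel exists for every $\eta>0$, and also for $\eta=0$ when $X$ is finite. Its *shrinkage estimator* is

$$\widehat f(x)=\sum_i\gamma_i\,\widehat{\mathbb E}[\phi_iy]\,\phi_i(x)=\frac1n\sum_{j=1}^nL(x,x_j)\,y_j, \tag{3}$$

where $\widehat{\mathbb E}$ is the average over $T$. This has the form of the estimator of Kakade and Foster, with $(\phi_i,\gamma_i)$ in place of the canonical coordinates and correlations. The $\phi_i$ need not be linear in $x$.

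The first main theorem makes no multi-view assumption.

**Theorem 1.** *For every input distribution, every closed subspace $V$, and every $n\ge1$,*

$$\frac{d_n}{3\pi n}\ \le\ R_n\ \le\ \frac{d_n}{n}.$$

*The shrinkage estimator of an $\eta$-optimal kernel has expected regret at most $d_n/n+2\eta$. The lower bound holds even if the labels are restricted to $\{-1,1\}$.*

The second covers any number of views.

**Theorem 2.** *For every input distribution, every $k$ views, every $0<\epsilon\le1$, and every $n\ge1$,*

$$\frac{c}{\log(2k/\epsilon)}\cdot\frac{d_n(\epsilon)}{n}\ \le\ R_n(\epsilon)\ \le\ \frac{d_n(\epsilon)}{n}.$$

*Under Assumption 1, the shrinkage estimator of an $\eta$-optimal kernel has expected regret at most $d_n(\epsilon)/n+2\eta$.*

### 3.2 The (Unavoidable) Logarithm

Call a learner *linear in the labels* if it outputs $\sum_jy_jw_j$, where the functions $w_j$ may depend arbitrarily on $D$ and $x_1,\dots,x_n$. This includes (3), and it includes ridge regression with any norm chosen without looking at the labels.

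**Theorem 3.** *Fix $0<\epsilon\le1/200$ and consider problems with two views.*

*(a) For all sufficiently large $n$, there is a problem with $R_n(\epsilon)\le C/\log(1/\epsilon)$ on which every learner that is linear in the labels has worst-case regret at least $1/2$.*

*(b) Fix any $n\ge1$. Given a finite set $X$ with the uniform distribution and rational bases of $V^{(1)}$ and $V^{(2)}$, it is NP-hard to distinguish $R_n(\epsilon)\ge1/2$ from $R_n(\epsilon)\le C/\log(1/\epsilon)$.*

The proof is in the Appendix. With Theorems 1 and 2, this determines the cost of restricting to learned kernels. It is a constant factor with one view, and a factor $\Theta(\log(1/\epsilon))$ in the worst case with two.

### 3.3 Bias and Variance

Every target allowed by Assumption 1 defines a feasible kernel of rank one. The optimality of $L$ against this competitor controls the bias.

**Lemma 1.** *(Bias) Let $L$ be $\eta$-optimal and let $\mu$ satisfy Assumption 1. Then*

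$$\langle\mu,(P-L)\mu\rangle\le\frac{d_n(\epsilon)-\mathrm{tr}(L^2)}{n}+2\eta .$$

*Proof.* The kernel $L'(x,x')=\frac n2\mu(x)\mu(x')$ is feasible. Put $\Delta=L'-L$, so that $\mathrm{tr}(\Delta^2)\le(\mathrm{tr}\,L+\mathrm{tr}\,L')^2\le n^2$. For $0<t\le1$ the kernel $L+t\Delta$ is feasible, and hence

$$\eta^2\ge J(L+t\Delta)-J(L)\ge2t\,\mathrm{tr}((P-L)\Delta)-t^2n^2 .$$

Taking $t=\eta/n$, or $t\to0$ if $\eta=0$, gives $2\,\mathrm{tr}((P-L)\Delta)\le2\eta n$. On the other hand,

$$2\,\mathrm{tr}((P-L)\Delta)=n\langle\mu,(P-L)\mu\rangle-J(L)+\mathrm{tr}(L^2).$$

The claim follows since $J(L)\le d_n(\epsilon)$. □

*Proof (of the upper bounds in Theorems 1 and 2).* Put $v=(I-L)\mu$ and $s=\langle\mu,(L-L^2)\mu\rangle$. We have $s\ge0$ because $0\preceq L\preceq I$. Expanding (1) shows that, for any $e\in L_2(D)$,

$$\mathrm{regret}(L\mu+e)=\langle\mu,(P-L)\mu\rangle-s-2\langle e,v\rangle+\|e\|^2. \tag{4}$$

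The estimator (3) averages $n$ independent copies of $yL(\cdot,x)$, whose mean is $L\mu$. So $e=\widehat f-L\mu$ has mean zero, and

$$\mathbb E\|e\|^2\le\frac1n\mathbb E\big[y^2\|L(\cdot,x)\|^2\big]\le\frac{\mathrm{tr}(L^2)}n .$$

Take expectations in (4) and apply Lemma 1. □

### 3.4 From a Kernel to a Hard Problem

The same kernel supplies the lower bounds. Let $K(x,x')=\sum_iu_i(x)u_i(x')$ be a kernel. Draw independent standard Gaussians $\zeta_i$ once, and put $G=\sum_i\zeta_iu_i$. Label each input by

$$y=\chi\big(G(x)+\sigma(x)\xi\big), \tag{5}$$

where $\xi$ is a fresh standard Gaussian and $\chi:\mathbb R\to[-1,1]$ is odd. This is a random label distribution. Its mean is $\mu(x)=\psi_x(G(x))$, where $\psi_x(a)=\mathbb E\,\chi(a+\sigma(x)\xi)$ is odd.

By (1), the regret is $\|P\mu\|^2-\mathrm{gain}(\widehat g)$, where $\mathrm{gain}(g)=2\langle g,\mu\rangle-\|g\|^2$. The next lemma bounds the gain from all parts of $\mu$, whether or not they lie in $V$. In this section, expectations include the draw of $\zeta$.

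**Lemma 2.** *(Gain of an Arbitrary Learner) Suppose that $\sigma(x)\ge\sigma>0$ and that every $\psi_x$ is $\Lambda$-Lipschitz. Then every learner satisfies*

$$\mathbb E[\mathrm{gain}(\widehat g)]\le\frac{\Lambda^2\,n\,\mathrm{tr}(K^2)}{\sigma^2}.$$

*Proof.* Reveal to the learner the values $w_j=G(x_j)+\sigma(x_j)\xi_j$, which determine the labels. Fix $x_1,\dots,x_n$ and a test input $x$. Then $G(x)$ and $w$ are jointly Gaussian. The covariance matrix $S$ of $w$ satisfies $S\succeq\sigma^2I$, and $G(x)$ has covariance $\kappa_j=K(x,x_j)$ with $w_j$. The conditional mean $\bar G=\kappa^\top S^{-1}w$ of $G(x)$ therefore has

$$\mathbb E[\bar G^2]=\kappa^\top S^{-1}\kappa\le\frac1{\sigma^2}\sum_jK(x,x_j)^2 .$$

The residual $G(x)-\bar G$ is symmetric and independent of $w$. Since $\psi_x$ is odd, $\mathbb E[\psi_x(G(x)-\bar G)\,|\,w]=0$. The Lipschitz condition now gives $|\mathbb E[\mu(x)|w]|\le\Lambda|\bar G|$. Using $2ab-a^2\le b^2$,

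$$\mathbb E\big[2\widehat g(x)\mu(x)-\widehat g(x)^2\big]\le\mathbb E\big[\mathbb E[\mu(x)|w]^2\big]\le\frac{\Lambda^2}{\sigma^2}\sum_jK(x,x_j)^2 .$$

Average over $x,x_1,\dots,x_n$. □

To bound $\|P\mu\|^2$ from below, suppose that $\mathbb E[\zeta_i\mu(x)]=p\,u_i(x)$ for all $i$ and $x$, with one constant $p$. The $\zeta_i$ are orthonormal, so Bessel's inequality gives

$$\mathbb E\|P\mu\|^2\ge\sum_i\big\|\mathbb E[\zeta_iP\mu]\big\|^2=p^2\,\mathrm{tr}(PK). \tag{6}$$

With $\chi=\mathrm{sign}$, this is the rounding argument behind the positive semidefinite Grothendieck inequality [Rietz, 1974, Nesterov, 1998].

**Lemma 3.** *(Binary Labels) Let $L$ be a kernel with $L(x,x)\le n/2$. In (5), take $K=L/(3n)$, $\chi=\mathrm{sign}$ and $\sigma(x)^2=1-K(x,x)$. Then every $\psi_x$ is $1$-Lipschitz, and for every learner*

$$\mathbb E\|P\mu\|^2\ge\frac{2\,\mathrm{tr}(PL)}{3\pi n},\qquad \mathbb E[\mathrm{gain}(\widehat g)]\le\frac{\mathrm{tr}(L^2)}{3\pi n}.$$

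*Proof.* The variable $G(x)+\sigma(x)\xi$ is standard Gaussian and has covariance $u_i(x)$ with $\zeta_i$. So (6) holds with $p=\sqrt{2/\pi}$, which is the first inequality.

Since $K(x,x)\le1/6$, we have $\sigma(x)^2\ge5/6$. The derivative of $\psi_x$ is at most $\sqrt{2/\pi}/\sigma(x)$, so we may take $\Lambda^2=\frac2\pi\cdot\frac65<1$. Lemma 2 bounds the expected gain by

$$\frac2\pi\Big(\frac65\Big)^2\frac{\mathrm{tr}(L^2)}{9n}=\frac{8\,\mathrm{tr}(L^2)}{25\pi n}\le\frac{\mathrm{tr}(L^2)}{3\pi n}.\qquad\square$$

*Proof (of the lower bound in Theorem 1).* By Lemma 3, the regret of every learner, averaged over $\zeta$, is at least $J(L)/(3\pi n)$. Take the supremum over feasible $L$. □

For Theorem 2, the random target must also satisfy Assumption 1. It is enough that it usually does. If every learner has average regret at least $\beta$, and the assumption fails with probability at most $\delta$, then the two facts in Section 2.1 give

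$$R_n(\epsilon)\ge\beta-4\delta. \tag{7}$$

*Proof (of the lower bound in Theorem 2).* Put $r=d_n(\epsilon)/n$, and assume $r>0$. Call a kernel *balanced* if $\mathrm{tr}(L^2)\le\mathrm{tr}(PL)$. A balanced kernel has $\mathrm{tr}(PL)\le J(L)\le2\,\mathrm{tr}(PL)$. An unbalanced kernel becomes balanced when multiplied by $\mathrm{tr}(PL)/\mathrm{tr}(L^2)<1$, and this increases $J$. So there is a balanced feasible $L$ with $J(L)\ge nr/2$, and it satisfies

$$nr/4\le\mathrm{tr}(PL)\le nr .$$

We distinguish two cases, using a small absolute constant $c_0\le1/8$.

*Case 1: $r<c_0\epsilon^4$.* We first show that $d_n(1)=d_n(\epsilon)$. Let $L'$ be any balanced kernel with $L'(x,x)\le n/2$. Suppose that $\mathrm{tr}(PL')>n\epsilon/2$, and scale $L'$ down until equality holds. The result is balanced, and it is feasible because $Q^{(\nu)}\preceq P$. Its value is at least $n\epsilon/2>nr$, a contradiction. So $\mathrm{tr}(PL')\le n\epsilon/2$, and $L'$ is itself feasible, as required.

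Now apply Lemma 3 to $L$. Every learner has average regret at least $r/(6\pi)$. By Theorem 1, some learner has average regret at most $r+2\eta$, for any $\eta>0$. Its expected gain is at most $\mathrm{tr}(L^2)/(3\pi n)\le r$. Hence $\mathbb E\|P\mu\|^2\le2r\le\epsilon/4$.

Since each $\psi_x$ is $1$-Lipschitz, the map $\zeta\mapsto\|P\mu\|$ has squared Lipschitz constant at most

$$\|K\|_{\rm op}\le\sqrt{\mathrm{tr}(K^2)}\le\sqrt r.$$

Gaussian concentration gives

$$\Pr\big[\|P\mu\|^2>\epsilon\big]\le\exp\Big(-\frac{\epsilon}{8\sqrt r}\Big)\le\exp\Big(-\frac{r^{-1/4}}8\Big)\le\frac r{200}$$

if $c_0$ is small enough. Outside this event Assumption 1 holds. By (7), $R_n(\epsilon)\ge r/(6\pi)-r/50\ge r/40$.

*Case 2: $r\ge c_0\epsilon^4$.* Let $0<t\le1/8$. In (5), let $\chi$ be clipping to $[-1,1]$, and take

$$K=\frac{t}{4n}L,\qquad\sigma(x)^2=2t-K(x,x)\ge t .$$

For every $x$, the variable $Z=G(x)+\sigma(x)\xi$ has law $N(0,2t)$. By Gaussian integration by parts, (6) holds with $p=\Pr[|Z|\le1]\ge3/4$. Lemma 2 holds with $\Lambda=1$. So every learner has average regret at least

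$$\frac{t\,\mathrm{tr}(PL)}{8n}-\frac{t\,\mathrm{tr}(L^2)}{16n}\ \ge\ \frac{t\,r}{64}.$$

To check Assumption 1, use $\|Q^{(\nu)}\mu\|\le\|Q^{(\nu)}G\|+\|\mu-G\|$. A centered Gaussian vector $W$ with $\mathbb E\|W\|^2\le a$ satisfies $\mathbb E\exp(\|W\|^2/(4a))\le\sqrt2$, by Jensen's inequality in its eigenbasis. Here $\mathbb E\|Q^{(\nu)}G\|^2=\mathrm{tr}(Q^{(\nu)}K)\le t\epsilon/8$, so

$$\Pr\big[\|Q^{(\nu)}G\|^2>\epsilon/4\big]\le\sqrt2\,e^{-1/(2t)} .$$

Also $\mu(x)-G(x)=\mathbb E_\xi[\chi(Z)-Z]$, so

$$\mathbb E\|\mu-G\|^2\le\mathbb E(|Z|-1)_+^2\le\int_0^\infty4a\,e^{-(1+a)^2/(4t)}\,da\le e^{-1/(4t)} .$$

By Markov's inequality and a union bound, Assumption 1 fails with probability at most $(6k/\epsilon)e^{-1/(4t)}$. Using (7) and $e^{-1/(8t)}\le8t$,

$$R_n(\epsilon)\ge t\Big(\frac r{64}-\frac{192k}{\epsilon}\,e^{-1/(8t)}\Big).$$

Take $t=c_1/\log(2k/\epsilon)$, so that $e^{-1/(8t)}=(\epsilon/(2k))^{1/(8c_1)}$. For a small enough absolute constant $c_1$, the subtracted term is at most $c_0\epsilon^4/128\le r/128$. Hence $R_n(\epsilon)\ge t\,r/128$. □

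## 4 Discussion

**What must the unlabeled data reveal?** CCA depends on $D$ only through the covariance matrix of $x$. The program (2) depends on more, through its constraint on the diagonal. The following proposition shows that this is necessary, and that unlabeled data can help greatly with no multi-view assumption. All three propositions of this section are proved in the Appendix.

**Proposition 1.** *For every $n$, there is a family of input distributions on some $\mathbb R^d$, all with mean zero and the same covariance matrix, such that $R_n\le2/n$ for each. Any learner given only the family and $n$ labeled examples has worst-case regret at least $1/2$ on one of them.*

Using $x$ as both views gives the same separation under Assumption 1, for every $\epsilon$.

**Does a finite unlabeled sample suffice?** Consider ordinary linear regression with $D$ unknown. To predict at a test input, pool it with the $n$ labeled inputs and with further unlabeled ones, to obtain a sample $S$ of $N$ inputs. Solve (2) for the empirical distribution $D_S$, and output (3) clipped to $[-1,1]$. Write $d_n(D_S)$ for the value of this program.

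**Proposition 2.** *For every $D$ and every label distribution, this learner has expected regret at most*

$$\frac{\mathbb E[d_n(D_S)]}{n}+\frac{2n(n+1)}N .$$

*Conversely, consider any learner that uses $n$ labeled examples and some unlabeled data. Let $B$ be a $[0,1]$-valued function of $M$ unlabeled inputs such that, under every input distribution and label distribution, the expected regret of the learner is at most $\mathbb E[B]$. Then for every $D$,*

$$\mathbb E[B]\ge\frac{\mathbb E[d_n(D_S)]}{3\pi n}-\frac{M^2}{2N}.$$

So one algorithm competes, at the same number of labels, with every guarantee that can be certified from unlabeled data. This benchmark and the pooling argument are due to Dughmi and Pour [2026], who study classification and show that in general the benchmark cannot be met efficiently with an empirical risk minimization oracle. For linear regression, Theorem 1 meets it by solving one convex program on the pool. We have not obtained a multi-view version of Proposition 2.

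**On confidence.** Kakade and Foster [2007] expected high probability bounds to need higher moments. For a modified estimator they do not. The usual way of boosting confidence is unavailable here, since regret can be negative and Markov's inequality does not apply to it.

**Proposition 3.** *For $0<\delta\le1/2$, there is a learner that knows $D$, uses $2n$ labeled examples, and under Assumption 1 has regret at most*

$$C\,\frac{d_n(\epsilon)+\log(1/\delta)}{n}$$

*with probability at least $1-\delta$.*

**Related work.** The closest work is Kakade and Foster [2007], from which we take the setting and the form of the estimator. Their estimator has two advantages over ours: it reads only one view, and it does not need to know $\epsilon$. Their analysis has been extended to other losses [Sridharan and Kakade, 2008], to random features [McWilliams et al., 2013], and to contrastive representations [Tosh et al., 2021]. Johnson et al. [2023] show that the leading eigenfunctions of the view-to-view Markov chain minimize a worst-case approximation error. None of these works determines the best regret on a given input distribution.

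For misspecified linear regression in dimension $d$, the worst-case rate is $d/n$ [Forster and Warmuth, 2002, Tsybakov, 2003]. Mourtada et al. [2021] give high probability bounds of nearly this order under a conditional second moment bound, and they observe that robust mean estimation suffices when the covariance is known. Rakhlin et al. [2017] bound the minimax regret of general classes, with a supremum over input distributions. Mourtada [2022] and Pathak et al. [2024] do characterize the minimax risk for each input distribution, but they assume a correctly specified linear model, with a prescribed ellipsoid in the latter case.

The near-optimality of linear estimators is a classical theme [Pinsker, 1980, Donoho et al., 1990]. Our lower bounds are nearest to those of Juditsky and Nemirovski [2018], who turn the solution of a semidefinite program into a Gaussian prior. They treat estimation error under Gaussian observations, and their guarantee degrades logarithmically with the number of quadratic constraints. The condition $|\mu|\le1$ amounts to one such constraint per input. Chen et al. [2020] use the Grothendieck relaxation to compute nearly best linear estimators of a mean from bounded data. Our setting needs, in addition, control of a learner that predicts outside $V$, and this is the role of Lemma 2.

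Scaling down a Gaussian before truncating it, as in Case 2, comes from approximation algorithms for quadratic programs [Nemirovski et al., 1999, Charikar and Wirth, 2004]. The reduction in Theorem 3(b) adapts those of Guruswami et al. [2016] and Briët et al. [2017]. Finally, (2) is a variant of the nearest correlation matrix problem [Higham, 2002]. Lanckriet et al. [2004] also learn a kernel by semidefinite programming, with an objective that depends on the labels.

## 5 Appendix

We begin with Theorem 3. Let $q$ be the largest integer with $(3/32)^q>\sqrt\epsilon$. Since $\epsilon\le1/200$, we have $q\ge1$ and $q\ge c\log(1/\epsilon)$. The following lemma is a form of the tail estimate of Montgomery-Smith [1990].

**Lemma 4.** *Let $z$ be uniform on $\{-1,1\}^d$. Suppose that $|h|\le1$ and $\mathbb E(h(z)-b\cdot z)^2\le\sqrt\epsilon$. Order the coordinates so that $|b_1|\ge|b_2|\ge\cdots$. Then $\sum_{i>q}b_i^2\le16/q$.*

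*Proof.* Let $\tau=\sum_{i>q}b_i^2$, and split the coordinates into residue classes modulo $q$. Each $b_i^2$ is at least the average of the squared coefficients in the next block of $q$ coordinates, so every class has squared weight at least $\tau/q$.

The sum $S$ of $b_iz_i$ over a class is symmetric, and $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $S\ge\frac12\sqrt{\tau/q}$ with probability at least $3/32$. The classes are independent, so $b\cdot z\ge\frac12\sqrt{q\tau}$ with probability at least $(3/32)^q>\sqrt\epsilon$. If $\tau>16/q$, then $(h-b\cdot z)^2>1$ on this event, a contradiction. □

In both parts of Theorem 3, the second view is the indicator vector of the input, so $V^{(2)}$ contains all functions. The regret is then $\|\widehat g-\mu\|^2$, and Assumption 1 says that $\|\mu-P^{(1)}\mu\|^2\le\epsilon$.

*Proof (of Theorem 3(a)).* Let the first view be $z$, uniform on $\{-1,1\}^{2n}$. Given the training inputs, a learner that is linear in the labels outputs a function in a fixed space of dimension at most $n$. The $2n$ orthonormal targets $y=z_i$ satisfy Assumption 1, and their average squared distance from that space is at least $1/2$.

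For the upper bound, write $P^{(1)}\mu=b\cdot z$, where $b_i=\mathbb E[yz_i]$. Median-of-means estimates satisfy $\max_i|\widehat b_i-b_i|\le\alpha$ with probability at least $1-1/n$, for some $\alpha=O(\sqrt{\log n/n})$. Set to zero every estimate with $|\widehat b_i|<2\alpha$. The error in coordinate $i$ is then at most $3\min\{|b_i|,\alpha\}$.

By Lemma 4, the total squared error is at most $9(q\alpha^2+16/q)$. The clipped predictor therefore has expected regret at most $\epsilon+144/q+9q\alpha^2+4/n$. This is at most $C/\log(1/\epsilon)$ for large $n$. □

For part (b) we use Smooth Label Cover. An instance consists of a regular graph with vertex set $W$, together with a map $\pi_{e,v}:[d]\to[d']$ for each edge $e$ and each endpoint $v$ of $e$. An assignment $a:W\to[d]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(a(u))=\pi_{e,v}(a(v))$. We use the following theorem of Guruswami et al. [2016], in the form given by Briët et al. [2017].

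*For all $\alpha,\beta>0$ there are integers $d,d',\ell$, with $\ell$ depending only on $\alpha$, for which it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies less than an $\alpha$ fraction of the edges. This holds for instances with two further properties:*

1. *Every fiber of every $\pi_{e,v}$ has at most $\ell$ elements.*
2. *For every vertex $v$ and all $i\ne j$, at most a $\beta$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$.*

*Proof (of Theorem 3(b)).* Choose $\alpha=(2q)^{-1}(32q^3)^{-2}$, which determines $\ell$. Then put $m=128q^3\ell^2$ and $\beta=1/(8qm^2)$.

Replace the instance by $2n$ disjoint copies of itself. This preserves regularity, properties 1 and 2, and the largest satisfiable fraction. Let $X=W\times\{-1,1\}^d$. Let $V^{(1)}$ consist of the functions $(v,z)\mapsto b_v\cdot z$ such that, for every edge $e=\{u,v\}$ and every $j\in[d']$,

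$$\sum_{i:\,\pi_{e,u}(i)=j}b_u(i)=\sum_{i:\,\pi_{e,v}(i)=j}b_v(i). \tag{8}$$

Since $d$ is a constant, a rational basis can be computed in polynomial time.

Suppose that $a$ satisfies all edges. Then $(v,z)\mapsto z_{a(v)}$ belongs to $V^{(1)}$, and it still does after multiplication by an independent random sign on each copy. Use this function as the label. The sample misses at least half the copies, and on those the expected squared error is at least $1$. So $R_n(\epsilon)\ge1/2$.

Now suppose that every assignment satisfies less than an $\alpha$ fraction of the edges. Let $\mu$ satisfy Assumption 1, and let $(b_v)$ represent $P^{(1)}\mu$. The average of $\|b_v\|_2^2$ is at most $1$. Call $v$ *heavy* if $\|b_v\|_\infty>1/q$. We claim that at most a $1/q$ fraction of the vertices are heavy.

Suppose not. Call $v$ *bounded* if $\|b_v\|_2^2\le8q$, and call a coordinate $i$ of $v$ *visible* if $|b_v(i)|\ge1/(4q\ell)$. A bounded vertex has at most $m$ visible coordinates. Draw an edge $e$ with a random orientation $(v,u)$, so that each endpoint is uniform. An endpoint is unbounded with probability at most $1/(8q)$. It is bounded and has two visible coordinates in one fiber with probability at most $\beta m^2=1/(8q)$. So with probability at least $1/(2q)$, the vertex $v$ is heavy, both endpoints are bounded, and every fiber at either endpoint has at most one visible coordinate.

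On this event, take $i$ with $|b_v(i)|>1/q$. The invisible coordinates of a fiber contribute at most $1/(4q)$ to its sum, so the fiber of $i$ has a sum of magnitude at least $3/(4q)$. By (8), the matching fiber at $u$ contains a coordinate $i'$ with $|b_u(i')|\ge1/(2q)$.

Assign to each bounded vertex, independently, a uniformly random coordinate of magnitude at least $1/(2q)$, if it has one. There are at most $32q^3$ such coordinates. Assign the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(2q)^{-1}(32q^3)^{-2}=\alpha$. This contradiction proves the claim.

By Markov's inequality, all but a $\sqrt\epsilon$ fraction of the vertices satisfy $\mathbb E_z(\mu(v,z)-b_v\cdot z)^2\le\sqrt\epsilon$. If such a vertex is not heavy, Lemma 4 gives $\|b_v\|_2^2\le17/q$, and hence $\mathbb E_z\,\mu(v,z)^2\le34/q+2\sqrt\epsilon$. Since $|\mu|\le1$ at the remaining vertices,

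$$\|\mu\|^2\le35/q+3\sqrt\epsilon\le C/\log(1/\epsilon).$$

This bounds the regret of the zero predictor, and so it bounds $R_n(\epsilon)$. □

We now prove the propositions of Section 4.

*Proof (of Proposition 1).* Put $\delta=1/(10n)$. For $w\in\{\pm d^{-1/2}\}^d$, generate an example as follows:

- With probability $1-\delta$, let $y$ be a uniform sign and $x=yw+\sqrt\delta\,z$, where $z\sim N(0,I)$.
- With probability $\delta$, let $y=0$ and $x\sim N\big(0,\frac{1-\delta}{\delta}(I-ww^\top)\big)$.

The marginal $D_w$ has mean zero and covariance $(1-\delta^2)I$.

For a unit vector $a\perp w$ we have $\mathbb E|a\cdot x|\le2\sqrt\delta$. So for any $|\mu|\le1$, the projection of $\mu$ onto $\{a\cdot x:a\perp w\}$ has squared norm at most $4\delta/(1-\delta^2)\le1/n$. Let $\phi=w\cdot x/\sqrt{1-\delta^2}$. The estimator $\widehat{\mathbb E}[\phi y]\,\phi$ then has expected regret at most $2/n$ under every label distribution.

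For the lower bound, draw $w$ uniformly and use the labels above. The best linear predictor has loss $(1-\delta)\delta/(1+\delta)\le1/10$. With probability at least $4/5$, the training examples and the test example are all of the first type. Condition on this event, and compare their joint law with the law in which each $x=\sqrt\delta\,z$ is independent of its label. The $\chi^2$ divergence is

$$\mathbb E_{w,w'}\exp\Big(\frac{(n+1)\,w\cdot w'}{\delta}\Big)-1=\cosh\Big(\frac{n+1}{\delta d}\Big)^d-1,$$

which tends to $0$ as $d\to\infty$. Under the comparison law, every prediction has expected squared error at least $1$. Clipped predictions have bounded error, so the average regret is at least $4/5-1/10-o(1)$. This exceeds $1/2$ for large $d$. □

*Proof (of Proposition 2).* On the support of $D_S$, the objective $J$ is strictly concave. So the optimal kernel is unique, is $0$-optimal, and depends on $S$ only as a multiset.

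Draw $S$, and then draw one test index and $n$ training indices independently and uniformly from $[N]$. Give the training inputs fresh labels. Let $Z\in[0,4]$ be the squared difference between the clipped prediction and $\mu$ at the test input. Apply Theorem 1 to $D_S$ and compare with any fixed linear function $g$. Averaging over $S$ gives

$$\mathbb E[Z]\le\|g-\mu\|^2+\frac{\mathbb E[d_n(D_S)]}n .$$

The indices are distinct except with probability at most $n(n+1)/(2N)$. Conditioned on their being distinct, the experiment has the law of the actual one. This conditioning raises $\mathbb E[Z]$ by at most $2n(n+1)/N$. Taking the infimum over $g$ proves the first claim.

For the second, a learner that knows $D_S$ can generate its own unlabeled data. So by Theorem 1, the expectation of $B$ under $D_S$ is at least $d_n(D_S)/(3\pi n)$. Averaged over $S$, the law of $M$ draws from $D_S$ is within total variation distance $M^2/(2N)$ of the law of $M$ draws from $D$. □

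For Proposition 3 we use the following theorem of Lugosi and Mendelson [2019]. *Given $n$ independent copies of a random vector with covariance matrix $\Sigma$, and $0<\delta\le1/2$, there is an estimate of the mean whose squared Euclidean error is at most $C(\mathrm{tr}\,\Sigma+\|\Sigma\|_{\rm op}\log(1/\delta))/n$ with probability at least $1-\delta$.* The empirical process step below also follows their argument.

*Proof (of Proposition 3).* Write $d=d_n(\epsilon)$ and $b=\lceil2\log(2/\delta)\rceil$. If $b>n$, the zero predictor suffices. Otherwise, let $L$ be $(1/n)$-optimal. Lemma 1 with $\mu=0$ gives $\mathrm{tr}(L^2)\le d+2$.

From the first $n$ examples, form $b$ blocks of size $n_0=\lfloor n/b\rfloor$. Compute the average of $yL(\cdot,x)$ on each block, and write the results as $L\mu+e_1,\dots,L\mu+e_b$. We show that their convex hull contains a good predictor.

Let $v$ and $s$ be as in (4). For $e$ in the range of $L$, define

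$$Ue=\big(e,\ \langle e,v\rangle/\sqrt s\big)\in L_2(D)\oplus\mathbb R .$$

If $s=0$, then $\langle e,v\rangle=0$, and we set the second coordinate to zero. Since $-s-2a\le a^2/s$ for $s>0$, equation (4) and Lemma 1 give

$$\mathrm{regret}(L\mu+e)\le\frac{d+2}n+\|Ue\|^2. \tag{9}$$

For every $h$, the variance of $\langle e_j,h\rangle$ is at most $\|Lh\|^2/n_0$. Also $\|Lh\|\le\|h\|$ and $\|Lv\|^2\le s$. So the independent centered vectors $Ue_j$ have variance at most $2/n_0$ in every unit direction, and $\mathbb E\|Ue_j\|^2\le(d+3)/n_0$. Put

$$\rho=2\sqrt{\frac2{n_0}}+4\sqrt{\frac{d+3}{bn_0}},\qquad Z=\sup_{\|w\|=1}\frac1b\sum_{j=1}^b\min\Big\{1,\frac{|\langle Ue_j,w\rangle|}\rho\Big\}.$$

Symmetrization and the contraction inequality give

$$\mathbb E[Z]\le\frac1\rho\Big(\sqrt{\frac2{n_0}}+2\sqrt{\frac{d+3}{bn_0}}\Big)=\frac12 .$$

By the bounded differences inequality, $\Pr[Z=1]\le e^{-b/2}\le\delta/2$.

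If the point of least norm in the convex hull of the $Ue_j$ has norm at least $\rho$, its direction shows that $Z=1$. So by (9), with probability at least $1-\delta/2$, some convex combination of the block estimates has regret at most

$$\frac{d+2}{n}+\rho^2\le C\,\frac{d+b}{n}.$$

This combination depends on $\mu$, but it lies in the span of the block estimates, which the learner knows. Let $\varphi(x)$ be the vector of an orthonormal basis of that span. It has at most $b$ entries. The best predictor in the span is $\theta\cdot\varphi$ with $\theta=\mathbb E[y\varphi(x)]$, and the covariance matrix of $y\varphi(x)$ is at most $I$.

Estimate $\theta$ from the remaining $n$ examples by the theorem above, with failure probability $\delta/2$. The resulting predictor adds $\|\widehat\theta-\theta\|_2^2\le Cb/n$ to the regret, which completes the proof. □
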